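# Dynamic Programming Is Polynomially Optimal among All Formulations for Every Precedence Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming (DP) solves a sequencing problem with precedence constraints by enumerating the ideals of the precedence order. We show that, for routing, no other formulation does more than polynomially better, whatever the order is. Let $P$ be a partial order on $n$ customers with $N(P)$ ideals. Every linear or semidefinite extended formulation of the precedence-constrained traveling salesperson problem on $P$ has a size $s$ satisfying $N(P)\le (n+s)^{\alpha}$, where $\alpha$ is an absolute constant. This bound is unconditional. It follows from a universality theorem: every bounded-degree stable set polytope of dimension up to $\Omega(\log N(P))-O(\log n)$ is a projection of a face of the tour polytope of $P$. Under the nonuniform exponential time hypothesis, the bound extends to all algorithms, and also to assembly line balancing and weighted tardiness. It fails for time windows and for disjunctive preconditions.

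**Highlights**

- For every precedence structure, the smallest linear program for routing is polynomially related in size to the textbook DP model.
- The same holds for semidefinite programs and for alternative DP models.
- With disjunctive preconditions, a problem can be polynomially solvable although its textbook DP model is superpolynomial.

## 1. Introduction

A user of model-based optimization chooses both a paradigm and a model. Domain-independent dynamic programming (DIDP), introduced by Kuroiwa and Beck [1], adds DP to the established paradigms of mixed-integer programming (MIP) and constraint programming (CP). In their experiments, DIDP compared more favorably with MIP and CP on problems with precedence constraints or time windows than on similar problems without them. They conjectured that such *sequential dependencies* matter, and they left open which characteristics of a problem favor DIDP.

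An experiment compares particular models, so it cannot rule out a much better one. Consider a precedence order $P$ on $n$ customers. The size of the usual DP model is governed by the number $N(P)$ of ideals of $P$, which lies between $n+1$ and $2^n$. A cleverer formulation might exploit some orders far more effectively and have polynomial size where $N(P)$ is superpolynomial.

We prove that this never happens. Precedence constraints simplify the problem, up to a polynomial, exactly as much as they shrink the state space. The statement holds for each individual order, and the formulation may be designed for that order at unlimited expense.

### 1.1. Related Work

DP over ideals goes back to Held, Karp, and Shareshian [2] and was developed by Schrage and Baker [3]. Steiner [4] studied its state count for special classes of orders. For orders of width $w$, it solves routing in time $n^{O(w)}$ [5]. Beisegel, Ratajczak, and Scheffler [6] excluded time $f(w)n^{o(w)}$ under the exponential time hypothesis (ETH). This is the closest earlier result that we know. Their reduction constructs its own order, whereas we must work inside a given one.

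DP models yield linear programs of comparable size [7]. For the order with no constraints, exponential lower bounds on all linear formulations are known [8, 9]. Placing such an instance on a largest antichain gives a bound of $2^{\Omega(w)}$ for any $P$. In terms of the state count, this guarantees only $N(P)^{\Omega(1/\log n)}$, and it is at most polynomial when $w=O(\log n)$. We use the lower bounds for bounded-degree stable set polytopes of Göös, Jain, and Watson [10] and of Pelleriti and Pokutta [11].

Optimality of DP on every fixed structure has been studied for treewidth. Marx [12] proved it under ETH for binary constraint satisfaction, up to a logarithmic factor in the exponent. Korhonen [13] proved it for tropical circuits computing stable sets of bounded-degree graphs.

Our structural results are related to the bipartite analogue of Dilworth's theorem by Fox [14], which counts elements where we count antichains. The proofs use quasi-kernels [15], the maximal-restriction argument familiar from work on sunflowers [16], random binning [17], and the Sauer–Shelah lemma [18].

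### 1.2. Contributions

- **Universality.** The tours of any order $P$ encode any bounded-degree graph with up to $\Omega(\log N(P))-O(\log n)$ vertices, using only costs between consecutive customers (Theorem 1).
- **Formulations.** We determine the linear and semidefinite extension complexity of precedence-constrained routing, for every order, up to a polynomial (Theorem 2). The same bound applies to DP models with a cost-independent state transition graph (Corollary 2).
- **Algorithms.** Under nonuniform ETH, the bound holds for all algorithms. This covers routing, assembly line balancing, and weighted tardiness, the three models in [1] that use predecessor sets (Theorem 3).
- **Limits.** Neither time windows nor general monotone preconditions have this property (Theorems 4 and 5).

### 1.3. Overview

Section 2 presents the DP model. Section 3 finds structure in orders with many ideals, and Section 4 uses it to encode graphs. Section 5 derives the lower bounds. Section 6 treats other dependencies, and Section 7 concludes. The longest proof is in Appendix A.

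## 2. Dynamic Programming over Ideals

Let $P$ be a partially ordered set (poset) of $n\ge2$ customers. An *ideal* is a subset that contains all predecessors of its members. Taking maximal elements gives a bijection between ideals and antichains. The *width* is the largest size of an antichain.

For $X\subseteq P$, let $N(X)$ be the number of antichains in $X$, including the empty one, and let $H(X)=\log N(X)$. Logarithms are binary. The function $H$ is monotone, and $H(X\cup Y)\le H(X)+H(Y)$. We write $X\parallel Y$ if every element of $X$ is incomparable to every element of $Y$. Throughout, $\lambda=\log(n+1)$.

Our running example is the *sequential ordering problem* (SOP). A *tour* leaves a depot $0$, visits all customers in an order compatible with $P$, and returns. Arc $(i,j)$ costs $c_{ij}$, and the total cost is minimized. SOP is the uncapacitated case of the pickup and delivery problem in [1]. With $U$ the unvisited set and $i$ the current location, the Bellman equation is

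$$
\text{compute } V(P,0),\qquad
V(U,i)=\begin{cases}c_{i0}&\text{if }U=\emptyset,\\ \min\limits_{j\text{ minimal in }U} c_{ij}+V(U\setminus\{j\},j)&\text{otherwise.}\end{cases}
\tag{1}
$$

Since $P\setminus U$ is always an ideal, there are at most $(n+1)N(P)$ states.

Let $Q(P)$ be the convex hull of the arc incidence vectors $x$ of tours. Sending a unit flow through the state transition graph of (1) describes $Q(P)$ as a projection of a polytope with $O(n^2N(P))$ inequalities.

**Example 1.** If $P$ consists of $w$ pairwise incomparable chains of length $L$, then $N(P)=(L+1)^w$. For $w=\Theta(\log n)$, model (1) has $n^{\Theta(\log n)}$ states, although routing on any antichain of $P$ takes polynomial time.

## 3. The Structure of Posets with Many Ideals

We show that a poset with $2^H$ ideals contains several independent parts, each able to store $\Omega(H)$ bits that can be read repeatedly.

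### 3.1. Incomparable Parts

**Lemma 1.** *There are $X,Y\subseteq P$ with $X\parallel Y$ and $H(X),H(Y)\ge H(P)/16-\lambda$.*

*Proof.* Let $s$ be the maximum of $\min\{H(X),H(Y)\}$ over all pairs $X\parallel Y$. For ideals $I$ and $J$, we have $(I\setminus J)\parallel(J\setminus I)$. Hence one of these two differences has $H$-value at most $s$.

Let $J_0\subset\dots\subset J_n$ be the prefixes of a linear extension of $P$. Given an ideal $I$, take the largest $t$ with $H(J_t\setminus I)\le s$. If $t<n$, then $H(I\setminus J_{t+1})\le s$, so $H(I\setminus J_t)\le s+1$. The last inequality is trivial if $t=n$. Thus, for some prefix $J$, the family $\mathcal B$ of ideals $I$ with $H(I\triangle J)\le 2s+1$ has at least $N(P)/(n+1)$ members.

Given $I_1,\dots,I_4\in\mathcal B$, let $I_\wedge$ and $I_\vee$ be the intersection and the union of $J,I_1,\dots,I_4$. Both are ideals, and

$$H(I_\vee\setminus I_\wedge)=H\Big(\bigcup_k (I_k\triangle J)\Big)\le4(2s+1).$$

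The quadruple is determined by $I_\wedge$, $I_\vee$, and the four ideals $I_k\setminus I_\wedge$ of $I_\vee\setminus I_\wedge$. Therefore

$$4(H(P)-\lambda)\le\log|\mathcal B|^4\le 2H(P)+16(2s+1).$$

This gives $s\ge H(P)/16-\lambda/8-1/2\ge H(P)/16-\lambda$. ∎

### 3.2. Banks of Registers

A *block* of a chain is a set of consecutive elements of that chain. Its *start* is its lowest element.

**Definition 1.** Let $D$ be a positive integer. A *$D$-bank* consists of disjoint chains $C_1,\dots,C_k$, called *registers*, and labelings $\ell_i:C_i\to\{0,1\}^{m_i}$ with $m_i\ge1$, satisfying the following condition. For every choice of strings $y_i\in\{0,1\}^{m_i}$, there are pairwise incomparable blocks $B_i\subseteq C_i$ such that $|B_i|=Dm_i$ and the start of $B_i$ has label $y_i$. Register $C_i$ has $m_i$ *bits*, and the *capacity* of the bank is $\sum_i m_i$.

**Example 2.** In Example 1, let $L=2^b+Db$, and label each element by its position modulo $2^b$. This gives a $D$-bank of capacity $wb$.

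In general, the registers themselves need not be incomparable, and the block used in one register may depend on all the strings. This flexibility lets us avoid a logarithmic loss in the next lemma, which is proved in Appendix A.

**Lemma 2.** *For every $D$ there is $\varepsilon>0$ such that every nonempty poset $X$ of width at most $\varepsilon H(X)$ contains a $D$-bank of capacity at least $H(X)/20$.*

**Corollary 1.** *For every $D$ there is $\delta>0$ such that every poset $P$ with $\lambda\le H(P)/1024$ contains one of the following:*

1. *an antichain of size at least $\delta H(P)$;*
2. *four pairwise incomparable subsets, each containing a $D$-bank of capacity at least $\delta H(P)$.*

*Proof.* Apply Lemma 1 to $P$ and then to both parts. This gives four pairwise incomparable subsets, each with $H$-value at least $H(P)/256-2\lambda\ge H(P)/512$. Either $P$ has width greater than $\varepsilon H(P)/512$, or Lemma 2 applies to all four subsets. ∎

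## 4. Encoding Graphs in Tours

For a set of arcs $A$, let $x(A)$ be the number of arcs of $A$ used by the tour $x$.

**Definition 2.** A poset $P$ *encodes* a graph $G$ with vertices $1,\dots,m$ if there are integer costs $c$, an integer $\theta$, and arc sets $A_1,\dots,A_m$ such that:

- every tour has cost at least $\theta$;
- the vectors $(x(A_1),\dots,x(A_m))$, taken over the tours of cost $\theta$, are exactly the incidence vectors of the stable sets of $G$.

In this case, the stable set polytope of $G$ is a linear image of a face of $Q(P)$.

**Theorem 1.** *For every $\Delta\ge1$ there is $\gamma>0$ such that every poset $P$ encodes every graph of maximum degree at most $\Delta$ with $m$ vertices, where*

$$1\le m\le\gamma H(P)-\lambda.$$

*The costs are $O(n^2)$ in absolute value. The encoding is computable in polynomial time from the graph and a polynomial-length string depending only on $P$ and $\Delta$.*

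Take $\delta$ from Corollary 1 with $D=\Delta+1$, and set $\gamma=\min\{1/1024,\ \delta/(4\Delta+4)\}$. The corollary applies because $\lambda\le\gamma H(P)$. We treat its two cases in turn. The string in the theorem describes $P$ and the structure supplied by the corollary, together with one system of blocks for each bank.

### 4.1. A Large Antichain

We use Karp's gadget for vertex cover [19]. Attach a new pendant vertex to each isolated vertex of $G$. It suffices to encode the resulting graph, whose vertices we call $1,\dots,m'$, where $m'\le2m$.

Choose from the antichain customers $s_0,\dots,s_{m'}$, and customers $v_e^-,v_e^+$ for every vertex $v$ and incident edge $e$. At most $(4\Delta+4)m$ customers are needed. Allow the following arcs:

- the arc $s_{v-1}\to s_v$ for each vertex $v$;
- the arcs of the path $s_{v-1},v_{e_1}^-,v_{e_1}^+,\dots,v_{e_r}^-,v_{e_r}^+,s_v$, where $e_1,\dots,e_r$ are the edges at $v$;
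- for each edge $e=uv$, both arcs between $u_e^-$ and $v_e^-$, and both arcs between $u_e^+$ and $v_e^+$.

Consider a Hamiltonian path from $s_0$ to $s_{m'}$ that enters the four customers of $e$ at $u_e^-$. It cannot leave them at $v_e^+$. Doing so through $v_e^-$ would make $u_e^+$ impossible to enter, and doing so through $u_e^+$ would make $v_e^-$ impossible to leave. It therefore leaves at $u_e^+$, having visited either the two customers of $u$ or all four.

Thus the path goes from $s_{v-1}$ to $s_v$ either directly or through all edges at $v$. The vertices of the second kind form a vertex cover, and every vertex cover arises in this way. Hence the sets $A_v=\{(s_{v-1},s_v)\}$ read off exactly the stable sets.

Finally, allow one fixed path from the depot through all strict predecessors of the chosen customers to $s_0$. Allow another from $s_{m'}$ through all remaining customers to the depot. Order both paths compatibly with $P$. The chosen customers form an antichain, so each Hamiltonian path above extends to a tour. Give allowed arcs cost $0$ and all other arcs cost $1$, and set $\theta=0$.

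### 4.2. Four Banks

Two banks will store variables. The other two will fix the order in which each register is read.

#### 4.2.1. Clocks

Consider two of the banks. For each, choose a median register size $\mu$: the registers with at most $\mu$ bits hold at least half of the capacity, and so do those with at least $\mu$ bits. Name the banks so that their medians satisfy $\mu_1\le\mu_2$.

In the first bank, keep the registers with at most $\mu_1$ bits. In the second, fix one system of blocks as in Definition 1 and keep the blocks of the registers with at least $\mu_2$ bits. Call these pairwise incomparable chains *clocks*. A clock with $Dm'$ elements may serve registers having at most $m'$ bits in total.

Assign the kept registers to clocks by first fit, in decreasing order of size. Every such register fits in an empty clock. If one remains unassigned, every clock is therefore more than half full. In either case, the assigned registers have at least $\delta H(P)/4\ge m$ bits. Call them the *left* registers. The other two banks give *right* registers and clocks in the same way.

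#### 4.2.2. Clauses and Costs

Assign variables $y_1,\dots,y_m$ to distinct left bits and $y'_1,\dots,y'_m$ to distinct right bits. Orient the edges of $G$ arbitrarily, and form the clauses

$$\neg y_v\vee y'_v\quad\text{for each vertex }v,\qquad \neg y_u\vee\neg y'_v\quad\text{for each edge }(u,v).$$

A vector $y$ extends to a satisfying assignment exactly when it represents a stable set. Each variable occurs at most $D$ times.

Number the clauses $1,\dots,q$. Clause $k$ has one literal in a left register $R_k$ and one in a right register $R'_k$. Let $t_k$ and $t'_k$ count the earlier clauses that use these respective registers. Choose $z_k$ in the clock of $R_k$ and $z'_k$ in the clock of $R'_k$. Make these choices distinct and increasing with $k$ along each clock, which the clock sizes permit.

Let $\operatorname{pos}(a)\ge1$ be the position of $a$ in its register. Call $a\in R_k$ *readable for $k$* if $\operatorname{pos}(a)>t_k$. Its *value for $k$* is then the label at position $\operatorname{pos}(a)-t_k$. Call $a$ *satisfying* if this value makes the left literal of clause $k$ true. Define the same terms on the right using $t'_k$.

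Among the arcs incident to $z_k$ or $z'_k$, forbid all except the following:

- $(z_k,z'_k)$ and $(z'_k,z_k)$;
- $(a,z_k)$ for satisfying $a\in R_k$, and $(a,z'_k)$ for readable $a\in R_k$;
- $(z_k,a')$ for satisfying $a'\in R'_k$, and $(z'_k,a')$ for readable $a'\in R'_k$.

Define

$$\Phi_1(x)=x(\text{forbidden arcs})+\sum_{k=1}^q\big(1-x_{z_kz'_k}-x_{z'_kz_k}\big).$$

On tours, $\Phi_1$ is a nonnegative integer. If it is zero, then for each $k$ the tour contains a consecutive segment

$$a_k,\,z_k,\,z'_k,\,a'_k\qquad\text{or}\qquad a_k,\,z'_k,\,z_k,\,a'_k\tag{2}$$

with readable $a_k\in R_k$ and $a'_k\in R'_k$. In the first form $a_k$ is satisfying, and in the second $a'_k$ is satisfying.

It remains to make different readings of one register agree. Let

$$\sigma_k(x)=\sum_{a\in R_k}(\operatorname{pos}(a)-t_k)\,(x_{az_k}+x_{az'_k}),$$

and define $\sigma'_k$ likewise from the arcs that go from $z_k$ or $z'_k$ to $R'_k$. For each used left register, take $\sigma_l-\sigma_k$, where $k$ and $l$ are its first and last clauses. Do the same with $\sigma'$ on the right, and let $\Phi_2$ be the sum of all these differences.

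On every tour, $|\sigma_k|,|\sigma'_k|\le2n$, so $|\Phi_2|\le4n^2$. Define $c$ and $\theta$ by

$$c\cdot x-\theta=(4n^2+1)\Phi_1(x)+\Phi_2(x).$$

For a vertex $v$, let $k$ be the clause $\neg y_v\vee y'_v$. Let $A_v$ consist of the arcs into $z_k$ or $z'_k$ from readable elements of $R_k$ whose value for $k$ has $y_v=1$.

#### 4.2.3. Correctness

A tour with $\Phi_1\ge1$ costs more than $\theta$. Suppose that $\Phi_1=0$, and let $k<l$ be successive clauses of the same left register. Since $z_k<z_l$, the tour visits the pair $\{z_k,z'_k\}$ before the pair $\{z_l,z'_l\}$. By (2), it visits $a_k$ strictly before $a_l$. These elements lie in one chain, so $\operatorname{pos}(a_k)<\operatorname{pos}(a_l)$. As $t_l=t_k+1$, we obtain $\sigma_k\le\sigma_l$. The same argument applies on the right.

Consequently $\Phi_2\ge0$, with equality only if all readings of each register refer to the same position. For a tour of cost $\theta$, the labels at these positions define an assignment that satisfies every clause, and $x(A_v)=y_v$.

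Conversely, let $y$ represent a stable set, and put $y'=y$. By Definition 1, choose blocks whose starts carry this assignment. Let $a_k$ be element number $t_k+1$ in the block of $R_k$, and choose $a'_k$ likewise. The blocks are long enough because each variable occurs at most $D$ times.

The sets $W_k=\{a_k,z_k,z'_k,a'_k\}$ are disjoint. Each is an antichain, since its members lie in four incomparable parts. Comparable members of different sets $W_k$ lie in the same block or clock, where they increase with $k$.

For $k=1,\dots,q$, first visit all unvisited strict predecessors of members of $W_k$, in an order compatible with $P$. None of them belongs to a set $W_l$ with $l\ge k$. Then visit $W_k$ in a form of (2) that corresponds to a true literal. Finally, visit the remaining customers compatibly with $P$. This tour has $\Phi_1=\Phi_2=0$ and $x(A_v)=y_v$ for all $v$. This completes the proof of Theorem 1. ∎

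## 5. Lower Bounds for Every Precedence Structure

### 5.1. Linear, Semidefinite, and DP Formulations

A *linear formulation of size $s$* expresses a polytope as a linear image of a polyhedron defined by $s$ inequalities and any number of equations. A *semidefinite formulation of size $s$* uses an affine section of the cone of positive semidefinite $s\times s$ matrices instead.

We use the following result of Pelleriti and Pokutta [11, Main Theorem 4 at factor one]. There are constants $\Delta$, $\kappa>0$, and $m_0$ such that, for every $m\ge m_0$, some graph with $m$ vertices and maximum degree at most $\Delta$ has a stable set polytope whose linear and semidefinite formulations all have size at least $2^{\kappa m}$.

**Theorem 2.** *There is an absolute constant $\alpha$ such that, for every poset $P$, every linear or semidefinite formulation of $Q(P)$ has a size $s$ satisfying*

$$N(P)\le(n+s)^\alpha.$$

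*In particular, a class of posets admits formulations of polynomial size if and only if its members have polynomially many ideals.*

*Proof.* Let $m=\lfloor\gamma H(P)-\lambda\rfloor$. If $m<m_0$, then $H(P)=O(\log n)$. Otherwise, $P$ encodes the graph above by Theorem 1. Add the equation $c\cdot x=\theta$ to the formulation, and apply the map $x\mapsto(x(A_v))_v$. This gives a formulation of the stable set polytope of size $s$, so $\kappa m\le\log s$. In both cases, $H(P)=O(\log(n+s))$. The flow formulation of Section 2 gives the converse for classes. ∎

Using [10] in place of the recent preprint [11] gives $s\ge2^{\Omega(m/\log m)}$ for linear formulations.

Theorem 2 also limits what a different choice of state variables can achieve. Call a finite, acyclic DP model for SOP on $P$ *oblivious* if its state transition graph does not depend on $c$, its costs add along paths, and each transition weight and base cost is a linear function of $c$. Its *size* is the number of edges plus the number of base states.

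**Corollary 2.** *If an oblivious model of size $s$ computes the optimal tour cost for every $c$, then $N(P)\le(n+s)^\alpha$.*

*Proof.* Connect the base states to a common sink by edges carrying the base costs. Write each edge weight as $c\cdot u_e$. The map $f\mapsto\sum_e f_eu_e$ sends the polytope of unit flows to a polytope on which every $c$ has the same minimum as on $Q(P)$. The two polytopes are therefore equal, and Theorem 2 applies. ∎

### 5.2. Arbitrary Algorithms

Branching, cutting planes, state dominance, and dual bounds all adapt to the costs. To cover them, we use circuits, which also allow unlimited preprocessing of $P$.

**Assumption 1 (nonuniform ETH).** There is $\kappa'>0$ such that, for all sufficiently large $m$, circuits of size at least $2^{\kappa' m}$ are needed to decide whether a graph with $m$ vertices and maximum degree three has a stable set of a given size.

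By sparsification and the standard linear-size reductions [20], this follows from the corresponding assumption for 3-SAT.

We consider two further problems, both with nonnegative integer data.

- In *simple assembly line balancing* (SALBP-1), tasks are assigned to as few ordered stations as possible. No task is placed at an earlier station than a predecessor, and no load exceeds the cycle time.
- In $1|\mathrm{prec}|\sum w_jT_j$, jobs are sequenced on one machine to minimize total weighted tardiness.

The models of [1] solve both in time $N(P)\,n^{O(1)}$ when evaluated layer by layer. For SALBP-1, dominance leaves one state for each ideal and number of opened stations.

**Theorem 3.** *Under Assumption 1, there is a constant $\alpha'$ with the following property. For every poset $P$, every circuit that solves the decision version of SOP, SALBP-1, or $1|\mathrm{prec}|\sum w_jT_j$ on $P$, for all data with $O(n)$ bits per number, has a size $s$ satisfying $N(P)\le(n+s)^{\alpha'}$.*

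*Proof.* Let $m=\lfloor\gamma' H(P)-\lambda\rfloor$ for a sufficiently small constant $\gamma'>0$. If $m$ is below a constant, there is nothing to prove. Otherwise, we reduce the problem in Assumption 1 to at most $n+1$ instances on $P$, using a circuit of size $n^{O(1)}$. Then $2^{\kappa'm}\le(n+s)^{O(1)}$, which proves the theorem.

*SOP.* Use Theorem 1 with the objective $Mc\cdot x-\sum_vx(A_v)$, where $M=m(n+1)+1$. The optimum is $M\theta$ minus the largest size of a stable set. Adding a constant to all arcs makes the costs nonnegative.

*An exact-weight problem.* Number the edges of the graph $0,\dots,h-1$. Create an item of weight $4^e$ for each edge $e$, and an item of weight $4^h+\sum_{e\ni v}4^e$ for each vertex $v$. There are $r\le5m/2$ items, and no carries occur in the lowest $h$ base-four digits. Hence a stable set of size $k\le m$ exists exactly when some items sum to $\beta=k4^h+\sum_e4^e$.

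Apply Corollary 1 with $D=2$. In each case, we define weights $p$ on $P$, a list of targets $\tau$, and two special elements $a$ and $b$. Unspecified weights are zero.

In the antichain case, give the item weights to $r$ elements of the antichain. Let $a$ and $b$ be two further elements of it, and use the single target $\tau=\beta$.

In the other case, assign the items to distinct bits of one bank. Let $K$ be one more than the total item weight. Let $\varphi_i(t)$ be the total weight of the items selected by the label at position $t$ of register $C_i$, with $\varphi_i(0)=0$. Give the element at that position the weight $K+\varphi_i(t)-\varphi_i(t-1)>0$. For every ideal $I$,

$$p(I)=K\sum_i|I\cap C_i|+\sum_i\varphi_i(|I\cap C_i|).$$

The second sum is the weight of a set of items, so it is less than $K$. Use the targets $\tau=Kt+\beta$ for $t=0,\dots,n$. Take $a<b$ from a block of another bank.

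In both cases, an ideal of target weight yields items that sum to $\beta$. Conversely, suppose that such items exist. Take the ideal generated by the corresponding antichain elements or block starts, and add the strict predecessors of $a$, which have weight zero. We obtain an ideal $I$ of target weight that avoids $a$ and $b$, and $I\cup\{a\}$ is also an ideal. Put $T=p(P)$, and discard targets larger than $T$.

*SALBP-1.* Use the cycle time $2T+1$. Give $a$ the processing time $2T+1-\tau$, give $b$ the time $T+1+\tau$, and give every other task $j$ the time $p_j$. A solution with two stations fills both and separates $a$ from $b$. The other tasks in the station of $a$ therefore have weight $\tau$.

In the antichain case, these tasks give items summing to $\beta$. In the other case, $a<b$ makes this the first station, so its tasks form an ideal of $p$-weight $\tau$. Conversely, $I\cup\{a\}$ is a valid first station for the appropriate target.

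*Weighted tardiness.* Give each job $j\ne a$ processing time $p_j$, weight $p_j$, and due date $0$. Give $a$ processing time $1$, weight $T+1$, and due date $\tau+1$. If the ideal of jobs before $a$ has weight $\rho$, the cost is

$$\tfrac12\Big(T^2+\sum_jp_j^2\Big)+(T-\rho)+(T+1)\max\{0,\rho-\tau\}.$$

As a function of $\rho$, this has its unique minimum at $\rho=\tau$. One threshold test therefore decides whether $\rho=\tau$ can be attained. ∎

## 6. Other Sequential Dependencies

Precedence constraints are preconditions that require a *conjunction* of earlier visits. We now show that the state count can overestimate the difficulty of other dependencies.

### 6.1. Time Windows

The first example is the known assignment neighborhood of the traveling salesperson problem (see [21]).

**Theorem 4.** *There are time windows for $2k+1$ customers, with unit travel times, such that at least $2^k$ visited sets occur in feasible tours, while the tour polytope has a linear formulation of size $k^2$.*

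*Proof.* Give $k+1$ customers the single-point windows $1,3,\dots,2k+1$, and give the other $k$ customers the window $[0,2k+1]$. Starting at time $0$, a feasible tour is an assignment of the latter customers to the $k$ even positions. Every subset of them occurs in a visited set, and the tour polytope is an affine image of the assignment polytope. ∎

### 6.2. Disjunctive Preconditions

A deadline can make a visit impossible later. A *monotone* precondition, once satisfied, remains satisfied as more customers are visited. Even this property is not enough.

**Theorem 5.** *There are monotone preconditions on $n$ customers, for infinitely many $n$, such that $n^{\Omega(\log n)}$ visited sets occur in feasible tours, while an optimal tour can be found in polynomial time for all arc costs.*

*Proof.* List the customers as $s_1,X_1,s_2,\dots,X_d,s_{d+1}$, where each $s_i$ is a single *separator* and each $X_i$ is a list of $2^d$ customers. A customer $j$ may be visited when two conditions hold:

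- all separators listed before $j$ have been visited;
- in each $X_i$, at most one customer listed before $j$ is unvisited.

These conditions are monotone. Any set omitting at most one customer from each $X_i$, and no separator, occurs as a visited set. There are at least $2^{d^2}=n^{\Omega(\log n)}$ such sets.

Let segment $i$ of a tour run from $s_i$ to $s_{i+1}$, with segment $d+1$ ending at the depot and $X_{d+1}=\emptyset$. During segment $i$, the visited part of $X_i$ is a prefix with at most one omission. At most one customer of $X_i$ is *deferred* beyond that segment, and it may be visited at any later time. Make $j$ a child of $i$ if the customer deferred from $X_j$ is visited in segment $i$. This defines a forest on the segments.

Let $f(i,u,S)$ be the least total cost of the segments in a subtree with root $i$ and proper descendants $S$. Here, $u$ is the customer deferred from $X_i$, or none. A subtree interacts with the rest of the tour only through $u$.

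Compute $f$ in increasing order of $i$ by a shortest-path calculation through segment $i$. Its states record the visited part of $X_i$, the last customer, and the descendants used so far. A step visits either a customer of $X_i$ or a customer $u'\in X_j$ with $j<i$. In the latter case, it also pays $f(j,u',S')$ and adds $\{j\}\cup S'$, which must be disjoint from the descendants already used.

Finally, a DP over subsets partitions $\{1,\dots,d+1\}$ into trees whose roots defer nothing. The total time is $3^dn^{O(1)}$, which is polynomial because $2^d\le n$. ∎

## 7. Conclusion and Future Work

We showed that the number of ideals determines, up to a polynomial, the size of the best linear, semidefinite, or oblivious DP formulation for routing under any precedence constraints. Under nonuniform ETH, it also determines the complexity of routing, line balancing, and weighted tardiness. This gives a worst-case answer to the question of Kuroiwa and Beck. With precedence constraints, no competing paradigm can gain more than a polynomial over their DP models. With time windows or disjunctive preconditions, a different method can.

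The results have limits. They concern worst-case data and do not predict which solver wins on a benchmark. The exponents given by our proofs are far from one. For search that adapts to the costs, including branch-and-cut, our bound is conditional.

It remains open to determine the best exponent, and to prove the same bounds when all arc costs are zero or one, which would address approximation as well. Theorem 5 also raises the question of which parameter replaces the state count for general monotone preconditions. Its algorithm combines subproblems along a tree, which suggests studying extensions of DIDP beyond solutions that are paths.

## Appendix A. Proof of Lemma 2

Write $H=H(X)$, and let $w\le\varepsilon H$ be the width of $X$, where $\varepsilon\le1/2$ is fixed below. By Dilworth's theorem, partition $X$ into chains $C_1,\dots,C_w$. We view an antichain as a partial vector $x$ with $x_i\in C_i$.

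The plan is to describe many antichains by short labels on incomparable blocks, together with little other information. The labels must then take many values.

### A.1. Extending Elements to Blocks

We use the theorem of Chvátal and Lovász [15]: every finite digraph has a set of vertices with no arcs between them from which every vertex is reachable in at most two steps.

**Sublemma 1.** *Let $(x_i)_{i\in W}$ be an antichain whose elements lie in disjoint chains $C_i$ of a poset, and let $L\ge2$. There are a set $S\subseteq W$ and, for each index in $W\setminus S$, a tag from a fixed set of size $3(L-1)$, such that:*

1. *the blocks of length $L$ starting at $x_i$, for $i\in S$, exist and are pairwise incomparable;*
2. *given the poset and the chains, the tags and $(x_i)_{i\in S}$ determine the whole antichain.*

*Proof.* If the block at $x_i$ does not exist, tag $i$ with the distance from $x_i$ to the top of $C_i$. This distance has at most $L-1$ possible values.

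On the other indices, draw an arc $i\to j$ if $i\ne j$ and $x_i$ is below the top of the block at $x_j$. Take $S$ from the Chvátal–Lovász theorem. A comparability between two blocks would produce an arc, so the first claim holds.

Suppose that $j$ has distance $r\in\{1,2\}$ from $S$. Let $u_j$ be the lowest element of $C_j$ that is above some $x_i$ with $i$ at distance $r-1$. It exists and is no higher than the top of the block at $x_j$. It is strictly above $x_j$ because $x$ is an antichain. Tag $j$ with $r$ and the offset from $x_j$ to $u_j$, which lies in $\{1,\dots,L-1\}$. We can then recover the elements at distance one, followed by those at distance two. ∎

### A.2. Choosing the Block Lengths

Fix an antichain $x$, and let $W_0$ be the set of indices on which it is defined. For a uniformly random antichain $x'$ and $S\subseteq W_0$, put

$$\iota(S)=-\log\Pr[x'_i=x_i\text{ for all }i\in S].$$

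This function is monotone and takes values in $[0,H]$. Set $b_j=2^j\lceil H/w\rceil$ and $T_0=\emptyset$.

At the beginning of stage $j=0,1,\dots$, the indices in $T_j$ are *frozen* and have pairwise incomparable blocks. The elements $x_i$ with $i\in W_j$ lie in the set $Y_j$ of elements incomparable to all these blocks. Each $C_i\cap Y_j$ consists of consecutive elements of $C_i$, since an element between two members of $Y_j$ also belongs to $Y_j$. The stage has two steps.

1. Apply Sublemma 1 in $Y_j$ to $(x_i)_{i\in W_j}$, with the chains $C_i\cap Y_j$ and $L=Db_j$. Let $S_j$ be the resulting set.
2. Choose $F_j\subseteq S_j$ to maximize $b_j|F_j|-\iota(T_j\cup F_j)$. Freeze its indices with their blocks. Put $T_{j+1}=T_j\cup F_j$ and $W_{j+1}=S_j\setminus F_j$.

The stated properties then hold for the next stage. Maximality gives

$$\iota(T_j\cup E)+b_j|F_j\setminus E|\ge\iota(T_{j+1})\qquad(E\subseteq F_j),\tag{A.1}$$

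$$b_j|R|\le\iota(T_{j+1}\cup R)-\iota(T_{j+1})\qquad(R\subseteq W_{j+1}).\tag{A.2}$$

By (A.2), $|W_{j+1}|\le H/b_j\le w/2^j$. Thus the process ends, and $|W_j|\le2^{1-j}w$ for all $j$. Applying (A.2) to $R=F_{j+1}$ and summing gives

$$\sum_jb_j|F_j|\le b_0w+2\sum_{j\ge0}\big(\iota(T_{j+2})-\iota(T_{j+1})\big)\le4H.\tag{A.3}$$

The *record* of $x$ consists of $W_0$ and the outcome for each index of $W_j$ at each stage $j$. An outcome is a tag, "frozen", or "continuing", so it has at most $3Db_j$ possible values. The logarithm of the number of records is at most

$$w+\sum_{j\ge0}2^{1-j}w\log(3Db_j)\le 5w+4w\log(6DH/w)=:\rho.$$

Hence some family $\mathcal A$ of at least $2^{H-\rho}$ antichains shares one record. The sets $F_j$ and $T_j$ are the same for all its members.

Each $x\in\mathcal A$ is determined by its frozen coordinates. These coordinates determine every $Y_j$, and Sublemma 1 then recovers the other coordinates from the last stage back to the first.

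### A.3. Choosing the Labels

For each $i\in F_j$, label the elements of $C_i$ with independent uniformly random strings of $b_j$ bits. The *word* of $x\in\mathcal A$ is the concatenation of the labels of its frozen coordinates. By (A.3), all words have the same length $B\le4H$.

Fix $x\in\mathcal A$ and a stage $j$. List the tuples $u\in\prod_{i\in F_j}C_i$ that have the same labels as $x_{F_j}$. Sort them by decreasing

$$\Pr[x'_{T_j}=x_{T_j},\ x'_{F_j}=u],$$

breaking ties in a fixed way. Let $\pi_j$ be the sum of these probabilities, and let $r_j$ be the rank of $x_{F_j}$ in the list. The tuple $x_{F_j}$ has probability $2^{-\iota(T_{j+1})}$, so $r_j\le\pi_j2^{\iota(T_{j+1})}$.

Group the tuples by the set $E\subseteq F_j$ on which they agree with $x$. Taking expectations over the labels and using (A.1),

$$\mathbb E[\pi_j]\le\sum_{E\subseteq F_j}2^{-\iota(T_j\cup E)}\,2^{-b_j|F_j\setminus E|}\le2^{|F_j|}\,2^{-\iota(T_{j+1})}.$$

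Thus $\mathbb E[r_j]\le2^{|F_j|}$, and Jensen's inequality gives $\mathbb E[\sum_j\log r_j]\le w$. Average over $\mathcal A$ and apply Markov's inequality. For some labeling, at least half of the members of $\mathcal A$ satisfy $\prod_jr_j\le2^{2w}$. Fix this labeling.

At most $w$ stages have $F_j\ne\emptyset$, and $r_j=1$ at all other stages. The number of rank sequences with product at most $2^{2w}$ is therefore at most

$$2^{4w}\Big(\sum_{r\ge1}r^{-2}\Big)^w\le2^{5w}.$$

The word and the ranks determine $x_{T_1},x_{T_2},\dots$ in turn, and hence determine $x$. The number of distinct words is consequently at least

$$2^{H-\rho-1-5w}\ge2^{H-11w-4w\log(6DH/w)}.$$

Choose $\varepsilon$ so that $11t+4t\log(6D/t)\le1/2$ for all $0<t\le\varepsilon$. Then there are at least $2^{H/2}$ distinct words.

### A.4. Extracting the Bank

A set of bit positions is *shattered* if the words exhibit every pattern on it. If no shattered set had more than $H/20$ positions, the Sauer–Shelah lemma [18] would bound the number of words by

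$$\sum_{k\le H/20}\binom Bk\le80^{H/20}\Big(1+\frac1{80}\Big)^B\le(80e)^{H/20}<2^{H/2},$$

a contradiction. Take a shattered set with more than $H/20$ positions. Restrict the labels to these positions, and discard the chains that have no bits left.

Every assignment to the remaining bits comes from some $x\in\mathcal A$. The frozen blocks of $x$ are pairwise incomparable, and the block of an index in $F_j$ has length $Db_j$. A register retaining $m_i\le b_j$ bits can use the first $Dm_i$ elements of that block. This is a $D$-bank of capacity greater than $H/20$. ∎

## References

[1] R. Kuroiwa, J. C. Beck, Domain-independent dynamic programming, arXiv preprint (2024).

[2] M. Held, R. M. Karp, R. Shareshian, Assembly-line balancing—dynamic programming with precedence constraints, Oper. Res. 11 (1963).

[3] L. Schrage, K. R. Baker, Dynamic programming solution of sequencing problems with precedence constraints, Oper. Res. 26 (1978).

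[4] G. Steiner, On the complexity of dynamic programming for sequencing problems with precedence constraints, Ann. Oper. Res. 26 (1990).

[5] C. J. Colbourn, W. R. Pulleyblank, Minimizing setups in ordered sets of fixed width, Order 1 (1985).

[6] J. Beisegel, F. Ratajczak, R. Scheffler, Computing Hamiltonian paths with partial order restrictions, arXiv:2404.16662.

[7] R. K. Martin, R. L. Rardin, B. A. Campbell, Polyhedral characterization of discrete dynamic programming, Oper. Res. 38 (1990).

[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015).

[9] T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017).

[10] M. Göös, R. Jain, T. Watson, Extension complexity of independent set polytopes, SIAM J. Comput. 47 (2018).

[11] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578.

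[12] D. Marx, Can you beat treewidth?, Theory Comput. 6 (2010).

[13] T. Korhonen, Lower bounds on dynamic programming for maximum weight independent set, ICALP 2021.

[14] J. Fox, A bipartite analogue of Dilworth's theorem, Order 23 (2006).

[15] V. Chvátal, L. Lovász, Every directed graph has a semi-kernel, in: Hypergraph Seminar, Lecture Notes in Math. 411, 1974.

[16] R. Alweiss, S. Lovett, K. Wu, J. Zhang, Improved bounds for the sunflower lemma, Ann. of Math. 194 (2021).

[17] D. Slepian, J. K. Wolf, Noiseless coding of correlated information sources, IEEE Trans. Inf. Theory 19 (1973).

[18] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972).

[19] R. M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, 1972.

[20] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. Syst. Sci. 63 (2001).

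[21] V. G. Deineko, G. J. Woeginger, A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem, Math. Program. 87 (2000).
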